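# Latent Nodes in Influence Diagram Bandits: A General Regret Bound for Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu et al. (2020) introduced influence diagram bandits and bounded the Bayes regret of Thompson sampling in them. Their bound requires a monotone reward and direct samples of every parameter that affects it. We remove both requirements. For every influence diagram with an observed reward, every action set, and every prior, we prove a bound whose leading term is of order $\sqrt{\rho n}$ in the horizon $n$ and in an algebraic rank $\rho$ of the observations. This term has no $\log n$ factor. When observations are conjunctions or disjunctions of independent latent nodes, $\rho$ is at most twice the number of parameters, even if no parameter is identifiable. On a family of diagrams, the leading term is optimal up to a universal constant. We also show that $\rho$ cannot in general be replaced by any polynomial in the number of parameters.

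## 1 Introduction

Influence diagram bandits (Yu et al., 2020) describe semi-bandits, click models, and rank-1 bandits in one language. A known graph connects decisions, latent nodes, and observed nodes, and one algorithm, Thompson sampling, applies to any such graph. The main theorem of Yu et al. bounds its Bayes regret by $\mathcal O(C\sqrt{D\,O_{\max}\,n}\log n)$. Here $D$ is the number of parameters, $O_{\max}$ is the expected number of samples per round, and $C$ is a smoothness constant.

That theorem has an important limitation. A latent node is useful to it only in rounds where the node's value can be inferred and is an unbiased sample of its parameter. In the position-based model and the rank-1 bandit, the agent sees only products of latent nodes, and such samples never arrive. The theorem therefore misses two of the three models in the experiments of Yu et al. Later refinements for triggered arms also rely on direct samples (Section 6).

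We instead analyze the conditional probabilities of the observed nodes, which we call *probes*. There may be exponentially many probes, but they often satisfy additive or multiplicative relations. We show that Thompson sampling exploits these relations without modification.

Our contributions are threefold. First, we bound the regret in every diagram with an observed reward, with no assumption of monotonicity or identifiability (Theorem 1). This is our main result. Second, in the original setting of Yu et al., we remove both monotonicity and the $\log n$ factor (Theorem 2). Third, we prove lower bounds that account for the leading term, the lower-order term, and the role of the rank (Theorem 3).

## 2 Background

An influence diagram is a directed acyclic graph with $K$ decision nodes and $\nu$ binary stochastic nodes. The stochastic nodes consist of observed nodes $X=(X_1,\dots,X_m)$ and latent nodes $Z$. Each decision node takes one of $L$ values, and that value selects the Bernoulli mean of its child. The remaining conditional probability tables have $d$ unknown entries. The parameter is thus $\theta\in[0,1]^D$, where $D=L+d$.

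The action set is any nonempty subset of $[L]^K$. We write $r(a,\theta)$ for the mean of the reward $r(X,Z)$ under action $a$. The true parameter $\theta_*$ is drawn from an arbitrary prior, and $a^*$ maximizes $r(\cdot,\theta_*)$. Ties are broken by a fixed rule.

Let $\mathcal H_{t-1}=(a_s,x_s)_{s<t}$ be the history. In round $t$, exact Thompson sampling, called idTS by Yu et al., draws $\theta_t$ from the posterior, plays $a_t=\arg\max_a r(a,\theta_t)$, and observes $x_t$. Given $\mathcal H_{t-1}$, the parameters $\theta_t$ and $\theta_*$ are i.i.d. The Bayes regret is
$$R_B(n)=\mathbb E\sum_{t=1}^n\big[r(a^*,\theta_*)-r(a_t,\theta_*)\big].$$
Throughout, $\lesssim$ hides only universal constants.

## 3 Probes and Their Rank

Fix an action and a prefix $(x_1,\dots,x_{j-1})$. The conditional probability that $X_j=1$ is a function of $\theta$. Choose Borel functions $\mu_1,\dots,\mu_M:[0,1]^D\to[0,1]$, the *probes*, such that each of these conditional probabilities equals a constant, some $\mu_e$, or some $1-\mu_e$, wherever it is defined.

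In the last two cases we say that the prefix *reads* probe $e$. The *answer* is $X_j$ or $1-X_j$, respectively, so its mean is $\mu_e(\theta)$. Let $p_e(\theta,a)$ be the expected number of readings of $e$ in one round. Then $\sum_e p_e(\theta,a)\le m$.

**Definition 1.** The probes have *rank* at most $\rho$ and *width* at most $w$, where $\rho,w\ge1$, if there are functions $F_1,\dots,F_\rho:[0,1]^D\to[0,1]$ such that every probe has one of two forms:

- *additive*: $\mu_e=c_e+\sum_j c_{ej}F_j$, with real coefficients;
- *multiplicative*: $\mu_e=c_e\prod_jF_j^{k_{ej}}$, with $c_e\in[0,1]$, integers $k_{ej}\ge0$, and $\sum_jk_{ej}\le w$.

Every diagram satisfies this definition with $\rho=M$ and $w=1$. The following examples have small rank.

### 3.1 Click Models

Let $\theta^{(i)}$ be the attraction probability of item $i$. In the cascade model, the probes are the $\theta^{(i)}$. In the position-based model, position $k$ is examined with an unknown probability $\chi_k$, and the probes are the products $\chi_k\theta^{(i)}$. Thus $M=KL$ and $\rho\le L+K$.

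The same probes arise in a cascade where the user silently skips position $k$ with probability $1-\chi_k$. Yu et al. use such skipping to motivate their framework.

### 3.2 Semi-Bandits and Rank-1 Bandits

In a semi-bandit, the probes are the $L$ item means. In a Bernoulli rank-1 bandit with $L$ rows and columns in total, each probe is a row mean times a column mean. Thus $M\le L^2$ and $\rho\le L$.

### 3.3 AND/OR Networks

Suppose that, given the action and the earlier observations, each $X_j$ is either determined or is the AND or the OR of at most $w$ conditionally independent nodes. These nodes may be negated, and their means are coordinates of $\theta$. We call such a diagram an *AND/OR network*.

Its probes are monomials in the $\theta^{(i)}$ and $1-\theta^{(i)}$, so $\rho\le2D$ and $M\le(2D+1)^w$. This class contains all the models above and all fully observed diagrams. It also contains noisy-OR networks of any depth in which the agent sees which nodes are active but not which edges fired.

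## 4 Regret Bound

We use a single assumption.

**Assumption 1.** For all actions $a$ and all $\theta,\theta'\in[0,1]^D$,
$$|r(a,\theta)-r(a,\theta')|\le C\sum_{e=1}^M p_e(\theta,a)\,|\mu_e(\theta)-\mu_e(\theta')|.$$

For observed rewards, this assumption only fixes a scale. If the reward is any function of $X$ with values in $[0,B]$, it holds with $C=B$. It holds with $C=1$ for the models of Sections 3.1 and 3.2. Appendix A proves both claims.

We measure the noise in a round by
$$V_*=\mathbb E\sum_e p_e(\theta_*,a^*)\,\mu_e(\theta_*)\big(1-\mu_e(\theta_*)\big).$$
This is at most a quarter of the expected number of readings under the optimal action. It takes the place of $O_{\max}$.

Let $\gamma\in[0,1]$ be an almost sure lower bound on all multiplicative probes under the prior. The value $\gamma=0$ is allowed, and we set $\gamma=1$ if all probes are additive. Define
$$M_\circ=\min\{M,\ \rho D/\gamma^2\},\qquad \Lambda=\log(3n\nu M).$$

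**Theorem 1.** *Under Assumption 1, for every influence diagram, action set, prior, and horizon, idTS satisfies*
$$R_B(n)\lesssim C\sqrt{\rho\,(1+V_*)\,n\log(3mM)}\;+\;C\,w\,m^2(\rho D+M_\circ)\,\Lambda^4 .$$
*In particular, in an AND/OR network the first term is $\mathcal O\big(C\sqrt{wD(1+V_*)\,n\log(3mD)}\big)$.*

The proof is in Appendix B. The second term is polylogarithmic in $n$. When $\gamma$ is a positive constant, the whole bound depends on the number of probes only through logarithms.

A confidence ellipsoid for the whole parameter would cost an extra square root of the dimension. We avoid this by estimating each probe separately. In each past round, we linearize the probes and combine that round's answers into a nearly unbiased score for the probe. Thompson sampling draws its action from the posterior law of $a^*$, so these scores are accurate on average for the probes that $a^*$ reads. Their bias is a squared Hellinger distance, which enters only the second term.

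The table lists special cases, for $K\le L$ and $L\ge2$.

| Model | Covered by Yu et al. | $V_*$ at most | Leading term in Theorem 1 |
|---|---|---|---|
| Semi-bandit | yes | $K/4$ | $\sqrt{KLn\log L}$ |
| Cascade | yes | $1$ | $\sqrt{Ln\log L}$ |
| Cascade with skips | no | $1$ | $\sqrt{Ln\log L}$ |
| Position-based | no | $K/4$ | $\sqrt{KLn\log L}$ |
| Rank-1 | no | $1/4$ | $\sqrt{Ln\log L}$ |

For the cascade model, the bound of Yu et al. can be as large as $\sqrt{KLn}\log n$. Our leading term has the minimax order of Vial et al. (2022) up to logarithms. For the position-based model, it is within $\sqrt{\log L}$ of the lower bound of Lattimore et al. (2018). Their TopRank algorithm has a bound of order $\sqrt{K^3Ln\log n}$, and Chen et al. (2022) obtain $K\sqrt{Ln}$. These comparisons concern leading terms.

We end this section with the original setting. Let $E^{(i)}$ be the event that the agent obtains, and knows that it obtains, a fresh $\mathrm{Ber}(\theta^{(i)})$ sample in a round. Yu et al. assume coordinatewise monotonicity of $r$, together with
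$$|r(a,\theta)-r(a,\theta')|\le C\sum_{i=1}^D P(E^{(i)}\mid\theta,a)\,|\theta^{(i)}-\theta'^{(i)}|\quad\text{for all }a,\theta,\theta'.\tag{1}$$
Let $\bar O=\mathbb E\max_a\sum_iP(E^{(i)}\mid\theta_*,a)$.

**Theorem 2.** *Under (1) alone, idTS satisfies $R_B(n)\lesssim C\sqrt{D\bar On}+CD$.*

The proof is in Appendix C. Yu et al. define $O_{\max}$ with the maximum outside the prior expectation. However, the last step of their proof conditions on $a_t$, which is correlated with $\theta_*$, so their argument supports $\bar O$. The two quantities agree when the expected number of samples does not depend on $\theta_*$.

## 5 Lower Bounds

Consider a diagram with $m$ observed nodes, each the AND of its own $w$ latent nodes. Each latent node is the child of a decision node with its own $\ell\ge2$ decisions. The reward is $\sum_jX_j$. Here $C=1$, $D=mw\ell$, $\rho\le D$, $M=m\ell^w$, and $V_*\le m/4$.

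**Theorem 3.** *In each case below, there is a prior under which every algorithm satisfies the stated bound.*

*(a) If $n\ge w^2\ell$, then $R_B(n)\ge mw\sqrt{\ell n}/64$. The prior allows $\gamma=1/2$.*

*(b) For every $n$, $R_B(n)\ge\min\{mn,M\}/6$.*

*(c) Modify the diagram by taking the OR of each AND with a private latent fair coin. If $n\ge\ell^w$, then $R_B(n)\ge\sqrt{mMn}/32$.*

The proof is in Appendix D. For $\ell=2$ and $w\ge\log m$, part (a) matches the leading term of Theorem 1 up to a universal constant, including the factor $\sqrt{\log(3mM)}$. Part (b), with $w\ge3$ and large $\ell$, shows that a term linear in $M$ is necessary when $\gamma=0$.

Part (c) matches the leading term with $\rho=M$, up to that logarithmic factor. Its reward is monotone. So even under monotonicity, $\rho$ cannot be replaced by a polynomial in $D$.

## 6 Related Work

Condition (1) is the triggering probability modulated smoothness of Wang and Chen (2017). Merlis and Mannor (2019) and Liu et al. (2022) use variances to reduce the dependence on the number of observations per round. Ye et al. (2025) remove the $\log n$ factor for an index policy in semi-bandits. All of these works observe individual arms. Theorem 2 adapts the MOSS analysis (Audibert and Bubeck, 2009) in the way that Bubeck and Liu (2013) did for ordinary bandits.

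Goo and Hong (2026) show that posterior sampling has the minimax leading term, up to logarithms, in tabular and linear-mixture MDPs under arbitrary priors. States are observed there. Elahi et al. (2026) analyze Thompson sampling in causal bandits without latent confounders, with a bound that grows as the square root of the number of actions.

Russo and Van Roy (2016) prove a $\sqrt{\rho n\log M}$ bound for linear bandits with $M$ actions. Our leading term extends this rate to multiplicative and triggered observations. For nonlinear models, bounds based on the eluder dimension (Russo and Van Roy, 2014) or on rate distortion (Dong and Van Roy, 2018) are linear in the dimension. They also depend on the slope ratio of the link, which is unbounded for products. Mason et al. (2022) obtain a square-root dependence in logistic bandits by experimental design. Rank-1 bandits have specialized algorithms with gap-dependent guarantees (Katariya et al., 2017; Trinh et al., 2020). We know of no earlier bound for Thompson sampling that has a square-root dependence on the number of parameters in general AND/OR networks.

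Our proof borrows several tools. The scores are one-step versions of the linear bandit estimators of Dani et al. (2007). Their weights are a regularized form of those of Lewis (1978). The Hellinger arguments follow Jayram (2009) and Foster et al. (2021). The transfer of confidence sets to posterior samples and the eluder counting argument are due to Russo and Van Roy (2014).

## 7 Conclusions

We extended the regret analysis of Thompson sampling to all influence diagrams with observed rewards. The leading term depends on the rank of the probes, and it does not require the latent parameters to be recoverable.

Three questions remain. Our lower bounds hold on particular families and do not determine the optimal regret of every individual diagram. We have not optimized the factors $wm^2$, $\rho D$, and $\Lambda^4$ in the second term. Finally, like the theorem of Yu et al., our results concern exact posterior sampling and do not cover variational approximations.

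## A Discussion of Assumptions

**Observed rewards.** Suppose the reward is a function of $X$ with values in $[0,B]$, and fix $a$. For a prefix $y$, let $U(y)$ be the mean reward when the remaining nodes are drawn using the probes at $\theta'$. Switching from $\theta'$ to $\theta$ one node at a time gives
$$r(a,\theta)-r(a,\theta')=\sum_yP_\theta(y)\,\big[P_\theta(1\mid y)-P_{\theta'}(1\mid y)\big]\,\big[U(y1)-U(y0)\big].$$
The last factor is at most $B$ in absolute value, so Assumption 1 holds with $C=B$.

This gives $C=1$ for both cascades and for the rank-1 bandit. In the semi-bandit and the position-based model, $r(a,\theta)$ is the sum of the probes read, so again $C=1$. In both cascades, $V_*$ is at most the expected number of clicks, which is at most one.

**Failure of (1).** Consider one of the last three models in the table, at an interior $\theta$. Multiply one group of factors by a number close to one, and divide the other group by the same number. This changes every coordinate and preserves the law of the observations.

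If $E^{(i)}$ had positive probability, that law would determine $\theta^{(i)}$ as the conditional mean of the sample. Hence every $E^{(i)}$ has probability zero, and (1) fails for every $C$.

## B Proof of Theorem 1

Each round costs at most $Cm$ in expectation, by (10) below, so we may assume $n\ge2$. There are finitely many histories, so choices that depend on the history raise no measurability issues.

Let $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. Write $h(\mu,\mu')$ for this distance between two Bernoulli laws, and set $h_e(\theta,\theta')=h(\mu_e(\theta),\mu_e(\theta'))$. Let $v_e=\mu_e(1-\mu_e)$. The substitution $\mu=\sin^2\varphi$ shows that
$$|\mu_e(\theta)-\mu_e(\theta')|\le h_e,\qquad \big|\sqrt{v_e(\theta)}-\sqrt{v_e(\theta')}\big|\le h_e,\tag{2}$$
because both differences are at most $|\sin(\varphi-\varphi')|\le h_e$.

For a distribution $\pi$ on actions, let $P_{\theta,\pi}$ be the law of $(a,X)$, and let $p_e(\theta,\pi)=\sum_a\pi(a)p_e(\theta,a)$.

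### B.1 Hellinger Inequalities

**Lemma 1.** *Let $P=P_{\theta,\pi}$ and $P'=P_{\theta',\pi}$. Let $p_e,p'_e$ be their expected numbers of readings, and put $H=H(P,P')$ and $h_e=h_e(\theta,\theta')$. Then:*

*(a) $\mathbb E_PF\le2\,\mathbb E_{P'}F+2bH^2$ whenever $0\le F\le b$;*

*(b) $\sum_e(\sqrt{p_e}-\sqrt{p'_e})^2\le mH^2$;*

*(c) $\sum_ep_eh_e^2\le4mH^2$;*

*(d) $H^2\le10\sum_ep_eh_e^2$.*

*Proof.* Part (a) follows from the pointwise inequality $P\le2P'+2(\sqrt P-\sqrt{P'})^2$.

For (b), let $n_e(a,x)$ count the readings of $e$. The reverse triangle inequality gives $(\sqrt{p_e}-\sqrt{p_e'})^2\le\sum_{a,x}n_e(\sqrt P-\sqrt{P'})^2$. Now sum over $e$.

For (c) and (d), it suffices to treat a single action, since both sides are linear in $\pi$. Let $h_y$ be the distance between the two conditional laws after prefix $y$, so that $\sum_yP(y)h_y^2=\sum_ep_eh_e^2$. Summing over the prefixes of one length,
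$$\sum_yP(y)h_y^2\le2\sum_{y,x}\big(\sqrt{P(yx)}-\sqrt{P'(yx)}\big)^2+2\sum_y\big(\sqrt{P(y)}-\sqrt{P'(y)}\big)^2\le4H^2$$
by data processing. Summing over the $m$ lengths proves (c).

For (d), cut each branch of the prefix tree at its first $y$ with $P'(y)>4P(y)$. Let $\tilde H$ be the distance between the two laws on the leaves of the cut tree. Splitting a vertex $y$ increases the squared distance by exactly $\sqrt{P(y)P'(y)}\,h_y^2$. Hence $\tilde H^2\le2\sum_yP(y)h_y^2$. The descendants of a cut vertex contribute at most $P(y)+P'(y)\le5(\sqrt{P'(y)}-\sqrt{P(y)})^2$ to $H^2$. So $H^2\le5\tilde H^2$. ∎

### B.2 Linearization

Let $\kappa=11+8w\log n$.

**Lemma 2.** *For every $\theta^0$ there is a subspace $T(\theta^0)\subseteq\mathbb R^M$ of dimension at most $2\rho$ with the following property. For every $\theta$, some $u\in T(\theta^0)$ satisfies*
$$|\mu_e(\theta)-\mu_e(\theta^0)-u_e|\le\kappa\big(h_e^2(\theta,\theta^0)+1/n\big)\quad\text{for all }e.$$

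*Proof.* A superscript $0$ denotes evaluation at $\theta^0$. Let $T(\theta^0)$ consist of the vectors with $u_e=\sum_jc_{ej}z_j$ on additive probes and $u_e=\mu_e^0\sum_jk_{ej}z_j'$ on multiplicative probes, where $z,z'\in\mathbb R^\rho$.

Take $z_j=F_j(\theta)-F_j^0$. Then additive probes have no error. Let $\tilde F_j=\max\{F_j(\theta),F_j^0/n\}$. Take $z'_j=\log(\tilde F_j/F_j^0)$ if $F_j^0>0$, and $z_j'=0$ otherwise.

Consider a multiplicative probe. If $\mu_e^0=0$, the error is $\mu_e(\theta)\le h_e^2$. Otherwise let $\tilde\mu=c_e\prod_j\tilde F_j^{k_{ej}}$ and $x=\tilde\mu/\mu_e^0$. Then $x\ge n^{-w}$ and $u_e=\mu_e^0\log x$. Also $|\tilde\mu-\mu_e(\theta)|\le1/n$, because both numbers are at most $1/n$ if any factor was changed.

We use the inequality
$$0\le x-1-\log x\le\big(5+4\log_+(1/x)\big)(\sqrt x-1)^2 .$$
To verify it, put $s=\sqrt x$, so that the middle expression is $(s-1)^2+2(s-1-\log s)$. For $s\ge1/2$, we have $s-1-\log s\le(s-1)^2/s\le2(s-1)^2$. For $s<1/2$, we have $2(s-1-\log s)\le\log(1/x)\le4(s-1)^2\log(1/x)$.

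Since $\mu_e^0(\sqrt x-1)^2\le2h_e^2+2/n$, the error is at most $1/n+(5+4w\log n)(2h_e^2+2/n)$. ∎

### B.3 Weights

The next lemma recovers each coordinate of a subspace from a weighted sum of all coordinates. It controls the variance and the size of the weights at the same time.

**Lemma 3.** *Let $T\subseteq\mathbb R^M$ be a subspace of dimension at most $2\rho$. Let $q,v\in[0,\infty)^M$ and $\eta>0$. There are numbers $\alpha_e,J_e\ge0$ and vectors $g^e\in\mathbb R^M$ such that, for all $e$:*

*(a) $\sum_fq_fg_f^eu_f=\alpha_eu_e$ for all $u\in T$;*

*(b) $\sum_fq_fv_f(g_f^e)^2\le1$ and $\|g^e\|_\infty\le1/\eta$;*

*(c) $1/\alpha_e\le\sqrt{v_eJ_e}+\eta J_e$ if $q_e>0$.*

*Moreover, $\sum_eq_eJ_e\le3\rho$.*

*Proof.* If $q_e=0$, set $g^e$, $\alpha_e$, and $J_e$ to zero. If $q_e>0$ and coordinate $e$ vanishes on $T$, set $g^e=0$, $J_e=1/(Mq_e)$, and $\alpha_e=1/(\eta J_e)$. These indices contribute at most one to $\sum_eq_eJ_e$.

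Let $I$ be the set of remaining indices, and suppose it is nonempty. Write the restriction of $T$ to $I$ as $\{(x_e^\top z)_{e\in I}:z\in\mathbb R^{r_0}\}$, where $r_0\le2\rho$ and the $x_e$ are nonzero and span $\mathbb R^{r_0}$. Over positive definite matrices $Q$, minimize
$$\sum_{f\in I}q_f\int_0^{x_f^\top Qx_f}\frac{dy}{v_f+\eta\sqrt y}\;-\;\log\det Q .$$
As $\|Q\|\to\infty$, the sum grows at least as a positive multiple of $\sqrt{\|Q\|}$, so the objective diverges. It also diverges when $Q$ stays bounded and approaches a singular matrix. Hence a minimizer exists.

Put $s_f=(x_f^\top Qx_f)^{1/2}$ and $\omega_f=v_f+\eta s_f$. The first-order condition is $Q^{-1}=\sum_{f\in I}q_fx_fx_f^\top/\omega_f$. For $e,f\in I$, define
$$\alpha_e=\frac1{s_e},\qquad J_e=\frac{s_e^2}{\omega_e},\qquad g_f^e=\frac{x_e^\top Qx_f}{s_e\,\omega_f},$$
and let $g^e_f=0$ for $f\notin I$.

The first-order condition gives (a). It also gives $\sum_{f\in I}q_f\omega_f(g_f^e)^2=1$ and $\sum_{e\in I}q_eJ_e=r_0$. Since $v_f\le\omega_f$ and $|g_f^e|\le s_f/\omega_f\le1/\eta$, part (b) follows. Solving $s_e^2=J_ev_e+\eta J_es_e$ for $s_e$ gives (c). ∎

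### B.4 Coarse Confidence Sets

Consider a fictitious Bayesian forecaster that has a uniform prior on $[0,1]^D$ and sees the agent's history. Let $\pi_s$ be the law of $a_s$ given $\mathcal H_{s-1}$, which is also the conditional law of $a^*$. Let $\bar P_s$ draw an action from $\pi_s$ and then an observation from the forecaster's prediction.

Number all readings chronologically. Let $e_i$ be the probe at reading $i$, and let $\bar\mu_i$ be the forecast of its answer given everything observed before it.

**Lemma 4.** *Each of the following holds with probability at least $1-1/n$:*
$$\sum_{s\le n}H^2(\bar P_s,P_{\theta_*,\pi_s})\le3D\Lambda,\qquad\sum_ih^2\big(\bar\mu_i,\mu_{e_i}(\theta_*)\big)\le3D\Lambda .$$

*Proof.* Condition on $\theta_*$. The likelihood of all observations is a nonnegative combination of monomials $\prod_i(\theta^{(i)})^{k_i}(1-\theta^{(i)})^{l_i}$ with $k_i+l_i\le n\nu$. The Beta integral gives $\int_0^1z^k(1-z)^ldz\ge\max_zz^k(1-z)^l/(k+l+1)$. So the ratio $\mathcal L$ of the forecaster's likelihood to the true likelihood is at least $(n\nu+1)^{-D}$.

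Factor $\mathcal L$ either by rounds or by single observed nodes. The square root of a factor has conditional mean $1-H^2/2\le e^{-H^2/2}$, where $H$ is the distance between the two conditional laws at that step. Hence $\mathbb E[\sqrt{\mathcal L}\exp(\frac12\sum H^2)]\le1$. By Markov's inequality, $\sum H^2\le D\log(n\nu+1)+2\log n$ with probability at least $1-1/n$. ∎

**Lemma 5.** *There are sets $\mathcal C_1\supseteq\dots\supseteq\mathcal C_n$, with $\mathcal C_t$ determined by $\mathcal H_{t-1}$, such that $P(\theta_*\notin\mathcal C_n)\le1/n$ and*
$$\mathbb E\sum_{t\le n}\sum_ep_e(\theta_*,a_t)W_{t,e}\lesssim mM_\circ\Lambda^3,\qquad W_{t,e}:=\sup_{\theta,\theta'\in\mathcal C_t}h_e^2(\theta,\theta').$$
*We set $W_{t,e}=0$ if $\mathcal C_t$ is empty.*

*Proof.* The left side equals $\mathbb E\sum_iW_{t(i),e_i}$, where $t(i)$ is the round of reading $i$. The event $\theta_*\notin\mathcal C_n$ will contribute at most $2m$, so we bound the sum on its complement.

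*Case 1: $M_\circ=M$.* Let $N_{t,e}$ count the readings of $e$ before round $t$. Let $\hat\mu_{e,N}$ be the average of its first $N$ answers. Define $\mathcal C_t$ by the constraints $h^2(\hat\mu_{e,N},\mu_e(\theta))\le2\Lambda/N$ for all $e$ and $1\le N\le N_{t,e}$.

Given $\theta_*$, the answers to $e$ are an initial segment of an i.i.d. sequence. Since $h^2\le\mathrm{KL}$, Chernoff's bound gives failure probability at most $2Mnm\,e^{-2\Lambda}\le1/n$.

We have $W_{t,e}\le8\Lambda/\max\{1,N_{t,e}\}$. The $j$th reading of $e$ occurs in a round with $N_{t,e}\ge j-m$. So the sum is at most $8M\Lambda(m+\Lambda)$.

*Case 2: $M_\circ=\rho D/\gamma^2<M$.* Let $\mathcal C_t$ consist of the $\theta$ whose multiplicative probes are all at least $\gamma$ and which satisfy $\sum_{i:t(i)<t}h^2(\bar\mu_i,\mu_{e_i}(\theta))\le3D\Lambda$. Lemma 4 bounds the failure probability.

Fix $\epsilon\in[1/(nm),2]$. Let $I_\epsilon$ be the set of readings $i$ for which some $\theta^i\in\mathcal C_{t(i)}$ has $h_{e_i}^2(\theta^i,\theta_*)>\epsilon$. Each such $\theta^i$ satisfies
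$$\sum_{j<i}h^2_{e_j}(\theta^i,\theta_*)\le12D\Lambda+2m\le14mD\Lambda .$$

For reading $j$, let $\sigma_j=\min\{\mu_{e_j}(\theta_*),1-\mu_{e_j}(\theta_*)\}$ and $\zeta_j=2\sqrt{\sigma_j\epsilon}+\epsilon$. For any $\theta$, put $\delta=\mu_{e_j}(\theta)-\mu_{e_j}(\theta_*)$ and $h=h_{e_j}(\theta,\theta_*)$. Factoring a difference of squares gives $|\delta|\le2\sqrt{\sigma_j}h+h^2$, $h^2\le2|\delta|$, and $\sigma_jh^2\le2\delta^2$. These imply
$$\min\{1,\delta^2/\zeta_j^2\}\le h^2/\epsilon,\qquad\text{and}\qquad|\delta|\ge\zeta_j/5\ \text{ if }h^2>\epsilon .$$

For $i,j\in I_\epsilon$, let $\zeta_jU_{ij}$ be the difference between the values of $\mu_{e_j}$ at $\theta^i$ and $\theta_*$ if $e_j$ is additive. If $e_j$ is multiplicative, use the difference of their logarithms, whose absolute value lies between $|\delta|$ and $|\delta|/\gamma$. The matrix $U$ has rank at most $2\rho$, and
$$|U_{ij}|\le R:=\frac1{\gamma\epsilon},\qquad|U_{ii}|\ge\frac15,\qquad\sum_{j<i}\min\{1,U_{ij}^2\}\le S:=\frac{14mD\Lambda}{\gamma^2\epsilon}.$$

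Select each index independently with probability $1/(2S)$. Discard a selected $i$ if the last sum, restricted to selected $j$, is at least one. By Markov's inequality, this has conditional probability at most $1/2$. So some subset of $k\ge|I_\epsilon|/(4S)$ indices satisfies $\sum_{j<i}U_{ij}^2\le1$ within the subset. Relabel it as $1,\dots,k$.

Let $r_0\le\min\{2\rho,k\}$ be the rank of this submatrix, and choose $r_0$ of its columns with maximal volume. By Cramer's rule, $U_{ij}=z_i^\top x_j$ for vectors in $\mathbb R^{r_0}$ with $\|x_j\|_\infty\le1$ and $\|z_i\|_\infty\le R$.

Put $\Sigma_i=(r_0R^2)^{-1}\mathrm{Id}+\sum_{j<i}x_jx_j^\top$. Then $z_i^\top\Sigma_iz_i\le2$, so Cauchy–Schwarz gives $x_i^\top\Sigma_i^{-1}x_i\ge1/50$. Therefore
$$(51/50)^k\le\det\Sigma_{k+1}/\det\Sigma_1\le(1+kr_0R^2)^{r_0}.$$
Here $k\le nm$, and $R\le nmM$ because $\gamma>1/M$. Thus $k\lesssim\rho\Lambda$ and $|I_\epsilon|\lesssim mM_\circ\Lambda^2/\epsilon$. By the triangle inequality,
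$$\sum_iW_{t(i),e_i}\le4\Big(1+\int_{1/(nm)}^2|I_\epsilon|\,d\epsilon\Big)\lesssim mM_\circ\Lambda^3.\qquad∎$$

Define $b_t(a)=\inf_{\theta\in\mathcal C_t}\sum_ep_e(\theta,a)W_{t,e}$, with $b_t=0$ if $\mathcal C_t$ is empty. Compare with a near-minimizer of this infimum, using Lemma 1(a), Lemma 1(d), and the triangle inequality. For all $\theta,\theta'\in\mathcal C_t$, this gives
$$H^2(P_{\theta,a},P_{\theta',a})\le40\,b_t(a),\qquad\sum_ep_e(\theta,a)W_{t,e}\le42m\,b_t(a).\tag{3}$$
Let $\beta_t=\mathbb E\,b_t(a^*)$. Since $b_t$ is determined by $\mathcal H_{t-1}$, we have $\beta_t=\mathbb E\,b_t(a_t)$. Lemma 5 and $b_t\le2m$ give
$$\sum_{t\le n}\beta_t\lesssim mM_\circ\Lambda^3.\tag{4}$$

We also need a reference parameter in each round. Choose $\theta_s^0\in\mathcal C_s$ to minimize $H^2(\bar P_s,P_{\theta,\pi_s})$ within $1/n$. If $\mathcal C_s$ is empty, choose it arbitrarily. Put
$$H_s^2(\theta)=H^2(P_{\theta,\pi_s},P_{\theta_s^0,\pi_s}),\qquad\mathcal G_t=\Big\{\theta\in\mathcal C_t:\sum_{s<t}H_s^2(\theta)\le14D\Lambda\Big\}.$$
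If $\theta_*\in\mathcal C_s$, then $H_s^2(\theta_*)\le4H^2(\bar P_s,P_{\theta_*,\pi_s})+2/n$. So Lemmas 4 and 5 give $P(\theta_*\notin\mathcal G_t)\le2/n$.

### B.5 A Sharp Bound for Each Probe

Fix $2\le t\le n$, and let $\tau=\lceil t/2\rceil$ and $k=t-\tau$. From now on, sums over $s$ range over $\tau\le s<t$. Define the deterministic numbers
$$\Gamma=\kappa mD\Lambda,\qquad\bar V=1+4V_*+188m\beta_\tau,\qquad\eta=\sqrt{\bar V/(\rho\Lambda)} .$$

For each $s$, apply Lemma 3 with $T=T(\theta_s^0)$, $q_f=p_f(\theta_s^0,\pi_s)$, and $v_f=v_f(\theta_s^0)$. Call the results $\alpha_{s,e}$, $J_{s,e}$, and $g^e_s$. They are determined by $\mathcal H_{s-1}$. Define the score
$$\phi_{s,e}(a,x)=\sum_{(f,Y)}g_{s,f}^e\,\big(Y-\mu_f(\theta_s^0)\big),$$
where the sum is over the readings in $(a,x)$, with probe $f$ and answer $Y$. Let $\bar\phi_{s,e}(\theta)$ be its mean under $P_{\theta,\pi_s}$.

**Bias.** Let $\theta\in\mathcal G_t$ and fix $s$. Write $\delta_f=\mu_f(\theta)-\mu_f(\theta_s^0)$ and $p_f=p_f(\theta,\pi_s)$, and take $u$ from Lemma 2. Then $\bar\phi_{s,e}(\theta)=\sum_fp_fg_{s,f}^e\delta_f$. By Lemma 3(a,b),
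$$|\bar\phi_{s,e}(\theta)-\alpha_{s,e}u_e|\le\frac1\eta\Big(\sum_f|p_f-q_f||\delta_f|+\sum_fq_f|\delta_f-u_f|\Big).$$

In the first sum, factor $p_f-q_f=(\sqrt{p_f}-\sqrt{q_f})(\sqrt{p_f}+\sqrt{q_f})$. Cauchy–Schwarz, (2), and Lemma 1(b,c) bound that sum by $4mH_s^2(\theta)$. Lemmas 2 and 1(c) bound the second sum by $\kappa m(4H_s^2(\theta)+1/n)$.

Both $\theta$ and $\theta_s^0$ lie in $\mathcal C_\tau$, so $|u_e-\delta_e|\le\kappa(W_{\tau,e}+1/n)$. Summing over $s$ gives
$$\Big|\sum_s\bar\phi_{s,e}(\theta)-\sum_s\alpha_{s,e}\big(\mu_e(\theta)-\mu_e(\theta_s^0)\big)\Big|\le\frac{71\Gamma}\eta+\kappa\Big(W_{\tau,e}+\frac1n\Big)\sum_s\alpha_{s,e}.\tag{5}$$

**Fluctuations.** We have $|\phi_{s,e}|\le m/\eta$. Under $P_{\theta_s^0,\pi_s}$, the terms of $\phi_{s,e}$ are martingale differences, so its second moment is at most one by Lemma 3(b). By Lemma 1(a), its second moment under $P_{\theta,\pi_s}$ is at most $2+2(m/\eta)^2H_s^2(\theta)$. Define
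$$\Psi_e(\theta)=\sum_s\big[\phi_{s,e}(a_s,x_s)-\bar\phi_{s,e}(\theta)\big],\qquad\xi(\theta)=\frac1{4k}\Big(\max_e|\Psi_e(\theta)|-\frac\Gamma\eta\Big)_+^2 .$$

We use the inequality of Freedman (1975). If a martingale $\Psi$ starts at zero, has increments bounded in absolute value by $b$, and has predictable variation $\langle\Psi\rangle$, then
$$P\big(|\Psi|\ge\sqrt{2\sigma^2x}+\tfrac23bx,\ \langle\Psi\rangle\le\sigma^2\big)\le2e^{-x}.$$

Given $\theta_*$, this applies to $\Psi_e(\theta_*)$ with $b=2m/\eta$. On $\{\theta_*\in\mathcal G_t\}$, the predictable variation is at most $\sigma^2=2k+28D\Lambda m^2/\eta^2$. For $0<x\le\Lambda$, the threshold is at most $2\sqrt{kx}+9mD\Lambda/\eta\le2\sqrt{kx}+\Gamma/\eta$. A union bound over probes gives
$$P\big(\theta_*\in\mathcal G_t,\ \xi(\theta_*)>x\big)\le2Me^{-x}\qquad(0<x\le\Lambda).$$
The same bound holds for $\theta_t$, because $(\mathcal H_{t-1},\theta_t)$ and $(\mathcal H_{t-1},\theta_*)$ have the same law.

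Let $\xi=\max\{\xi(\theta_*),\xi(\theta_t)\}$, and let $G$ be the event that $\theta_*,\theta_t\in\mathcal G_t$ and $\xi\le\Lambda$. Then
$$P(G^c)\le6/n,\qquad P(G,\ \xi>x)\le4Me^{-x}\quad\text{for all }x>0.\tag{6}$$

**Comparing the two parameters.** Let $\Delta_e=|\mu_e(\theta_*)-\mu_e(\theta_t)|$ and $\Xi=4\sqrt{k\xi}+144\Gamma/\eta$. Observe that
$$\sum_s\big[\bar\phi_{s,e}(\theta_*)-\bar\phi_{s,e}(\theta_t)\big]=\Psi_e(\theta_t)-\Psi_e(\theta_*).$$
On $G$, apply (5) to both parameters and subtract. The reference values cancel. Using $\Delta_e\le1$ and the convention $1/0=\infty$, we get
$$\Delta_e\le2\kappa\Big(W_{\tau,e}+\frac1n\Big)+\min\Big\{1,\frac{\Xi}{\sum_s\alpha_{s,e}}\Big\}.$$
The function $2/(1+y)$ is convex on $y\ge0$ and lies between $\min\{1,1/y\}$ and $2\min\{1,1/y\}$. Jensen's inequality at the points $y_s=k\alpha_{s,e}/\Xi$ therefore gives, on $G$,
$$\Delta_e\le2\kappa\Big(W_{\tau,e}+\frac1n\Big)+\frac2k\sum_sz_{s,e},\qquad z_{s,e}:=\min\Big\{1,\frac{\Xi}{k\alpha_{s,e}}\Big\}.\tag{7}$$

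### B.6 Summing the Regret

Define
$$V_s=\sum_ep_e(\theta_s^0,a^*)\,v_e(\theta_s^0),\qquad\bar J_s=\sum_ep_e(\theta_s^0,a^*)\,J_{s,e}.$$
Given $\mathcal H_{s-1}$, the action $a^*$ has law $\pi_s$. Hence $\mathbb E\bar J_s\le3\rho$ by Lemma 3. Also $\pi_s(a^*)>0$ almost surely, so Lemma 3(c) applies to every $e$ with $p_e(\theta_s^0,a^*)>0$.

On $G$, apply Lemma 1(a) with the realized values $z_{s,e}\in[0,1]$ held fixed. Then use (3), Lemma 3(c), and Cauchy–Schwarz:
$$\begin{aligned}\sum_ep_e(\theta_*,a^*)z_{s,e}&\le2\sum_ep_e(\theta_s^0,a^*)z_{s,e}+80m\,b_\tau(a^*)\\&\le\frac{2\Xi}k\Big(\sqrt{V_s\bar J_s}+\eta\bar J_s\Big)+80m\,b_\tau(a^*).\end{aligned}\tag{8}$$

Next we bound $V_s$. On $G$, (2) gives $v_e(\theta_s^0)\le2v_e(\theta_*)+2W_{\tau,e}$. By Lemma 1(a) and (3),
$$V_s\le2\sum_ep_e(\theta_*,a^*)v_e(\theta_s^0)+20m\,b_\tau(a^*)\le4\sum_ep_e(\theta_*,a^*)v_e(\theta_*)+188m\,b_\tau(a^*).$$
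Thus $\mathbb E[\mathbf 1_GV_s]\le\bar V-1$. Let $\lambda=\log(3mM)$. Since $V_s\le m/4$, (6) yields
$$\mathbb E[\mathbf 1_G\,\xi V_s]\le\lambda(\bar V-1)+\tfrac m4\cdot4Me^{-\lambda}\le\lambda\bar V .$$
By Cauchy–Schwarz, the bound $\xi\le\Lambda$ on $G$, and the choice of $\eta$,
$$\begin{aligned}\mathbb E\Big[\mathbf 1_G\,\Xi\Big(\sqrt{V_s\bar J_s}+\eta\bar J_s\Big)\Big]&\le4\sqrt k\Big(\sqrt{3\rho\lambda\bar V}+3\eta\rho\sqrt\Lambda\Big)+144\Gamma\Big(\frac{\sqrt{3\rho\bar V}}\eta+3\rho\Big)\\&\lesssim\sqrt{k\rho\lambda\bar V}+\Gamma\rho\sqrt\Lambda .\end{aligned}\tag{9}$$

In any round, exchanging $\theta_*$ and $\theta_t$ shows that $\mathbb E\,r(a_t,\theta_*)=\mathbb E\,r(a^*,\theta_t)$. So by Assumption 1, the expected regret of round $t$ is
$$R_t:=\mathbb E\big[r(a^*,\theta_*)-r(a^*,\theta_t)\big]\le C\,\mathbb E\sum_ep_e(\theta_*,a^*)\Delta_e.\tag{10}$$
The event $G^c$ contributes at most $6Cm/n$. On $G$, combine (7) with (3), (8), and (9). This gives
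$$\frac{R_t}C\lesssim\sqrt{\frac{\rho\lambda\bar V}k}+\frac{\Gamma\rho\sqrt\Lambda}k+\kappa m\Big(\beta_\tau+\frac1n\Big).$$
Since $\sqrt{\rho\lambda m\beta_\tau/k}\le\rho\lambda/k+m\beta_\tau$ and $\lambda\le\Lambda$, we may replace $\bar V$ by $1+V_*$.

Finally, sum over $t=2,\dots,n$ and add $Cm$ for the first round. We have $k=\lfloor t/2\rfloor$, and each value of $\tau$ occurs at most twice. By (4),
$$\frac{R_B(n)}C\lesssim\sqrt{\rho\lambda(1+V_*)n}+\kappa m\rho D\Lambda^{5/2}+\kappa m^2M_\circ\Lambda^3 .$$
Since $\kappa\lesssim w\Lambda$, Theorem 1 follows. ∎

## C Proof of Theorem 2

Let $\delta=D/(2D+n\bar O)$ and $c_N=\sqrt{(4/N)\log_+(1/(N\delta))}$. Given $\theta_*$, extend the samples of parameter $i$ to an infinite i.i.d. sequence. Let $\hat\theta_{i,N}$ be the average of its first $N$ terms, and put
$$\varepsilon_{i,N}=|\hat\theta_{i,N}-\theta_*^{(i)}|,\qquad\zeta_i=\sup_{N\ge1}(\varepsilon_{i,N}-c_N)_+ .$$
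Lemma 9.3 of Lattimore and Szepesvári (2020) states that averages $\bar Y_N$ of independent centered 1-subgaussian variables satisfy $P(\exists N:\bar Y_N+c_N+z\le0)\le15\delta/z^2$ for $z>0$. Applying it with both signs and integrating gives $\mathbb E[\zeta_i\mid\theta_*]\le11\sqrt\delta$.

Let $\mathcal B_t$ be the box whose $i$th side is $[\hat\theta_{i,N}-c_N,\hat\theta_{i,N}+c_N]\cap[0,1]$, where $N$ counts the samples of $i$ before round $t$. The side is $[0,1]$ if $N=0$. Put $U_t(a)=\max_{\theta\in\mathcal B_t}r(a,\theta)$. Since $\mathbb E\,U_t(a^*)=\mathbb E\,U_t(a_t)$,
$$R_B(n)=\sum_t\mathbb E\big[r(a^*,\theta_*)-U_t(a^*)\big]+\sum_t\mathbb E\big[U_t(a_t)-r(a_t,\theta_*)\big].$$

For the first sum, apply (1) to $\theta_*$ and its projection onto $\mathcal B_t$. Each term is at most $C\,\mathbb E\sum_iP(E^{(i)}\mid\theta_*,a^*)\zeta_i$. The weights depend only on $\theta_*$, so this is at most $11C\bar O\sqrt\delta$.

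For the second sum, apply (1) to $\theta_*$ and the maximizer in $U_t(a_t)$. Their $i$th coordinates differ by at most one if $N=0$. Otherwise they differ by at most
$$\sqrt\delta+c_N+(\varepsilon_{i,N}-\sqrt\delta)_+ .$$
The terms $\sqrt\delta$ contribute at most $Cn\bar O\sqrt\delta$. In the other terms, replace $P(E^{(i)}\mid\theta_*,a_t)$ by the indicator of the event, which preserves the expectation. Each pair $(i,N)$ then appears at most once.

An integral comparison gives $\sum_Nc_N\lesssim\delta^{-1/2}$. Hoeffding's inequality gives
$$\sum_N\mathbb E(\varepsilon_{i,N}-\sqrt\delta)_+\le\int_{\sqrt\delta}^\infty\sum_N2e^{-2Nz^2}dz\le\delta^{-1/2}.$$
Hence $R_B(n)\lesssim C(n\bar O\sqrt\delta+D/\sqrt\delta)\lesssim C(\sqrt{D\bar On}+D)$. ∎

## D Proof of Theorem 3

We use the standard argument of Auer et al. (2002). Suppose that one of $k\ge2$ options is special, uniformly at random, and let $T_i$ count the plays of option $i$. Compare with a null model that has no special option.

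Assume that making $i$ special affects only the rounds in which $i$ is played. Assume also that the KL divergence from the null model in such a round is at most $k/(8n)$. The chain rule and Pinsker's inequality give
$$\frac1k\sum_i\mathbb E_iT_i\le\frac nk+\frac nk\sum_i\sqrt{\frac{k\,\mathbb E_0T_i}{16n}}\le\frac nk+\frac n4\le\frac{3n}4 .$$
So the special option is missed at least $n/4$ times in expectation.

In each part, the prior picks one special decision for each decision node, independently and uniformly. We use $\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$.

**(a)** Let $\epsilon=\frac18\sqrt{\ell/n}\le1/(8w)$. Ordinary decisions have mean $2^{-1/w}$, and special decisions have mean $2^{-1/w}e^\epsilon\le1$. All probes then lie in $[0.5,0.6]$.

Fix one decision node and condition on the special decisions of all the others. The divergence per play is at most $1.5\epsilon^2\le\ell/(8n)$. So this node misses its special decision at least $n/4$ times in expectation.

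An observed node with $j$ misses in a round loses $\frac12(e^{w\epsilon}-e^{(w-j)\epsilon})\ge j\epsilon/2$. The total regret is therefore at least $mwn\epsilon/8=mw\sqrt{\ell n}/64$.

**(b)** Special decisions have mean one, and all others have mean zero. An observed node then equals zero unless its special tuple, one of $k=\ell^w$, is played. The probability that this tuple has been played by round $t$ is at most $t/k$.

Each observed node thus loses at least $1/2$ in expectation in each round $t\le k/2$. Since $\lfloor k/2\rfloor\ge k/3$, the total regret is at least $m\min\{n,k\}/6$.

**(c)** Let $k=\ell^w$ and $\epsilon=\frac14\sqrt{k/n}$. Special decisions have mean $\epsilon^{1/w}$, and all others have mean zero. An observed node then has mean $(1+\epsilon)/2$ on its special tuple and $1/2$ on every other tuple.

Condition on the special tuples of the other observed nodes. The divergence per play is at most $\frac43\epsilon^2\le k/(8n)$. Each observed node therefore loses at least $n\epsilon/8$, and the total regret is at least $m\sqrt{kn}/32=\sqrt{mMn}/32$. ∎
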